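# The Capacity of Labeled Runs for Valid Stopping in Generator–Verifier Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopping rules for generator–verifier loops are learned from logged runs that an expensive oracle has labeled. Conformal methods make these rules valid, but do not say how powerful the best valid rule is or how much data it needs. We determine both, including the leading constant. Suppose the stopping score is learned from $e^d$ candidates, dependence within a run is arbitrary, and the oracle is queried adaptively, $b$ times per run on average. As $d\to\infty$, reaching power $v$ with finite-sample false discovery rate control takes $(1+o(1))\,d/C_b^\star(v)$ runs in the worst case. The capacity $C_b^\star(v)$ is a min–max of the directed information in a single run. For one acceptance in $T$ rounds at level $\alpha$, when some candidate matches the oracle, the optimal number of oracle calls has order $d\,[T/\log T+1/(\alpha\log(1/\alpha))]$. Selecting one score and calibrating it on fully labeled runs needs at least order $dT/\alpha$. We also find the minimax regret of learned distribution-free $e$-values.

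## 1 Introduction

In a generator–verifier loop, a generator revises its proposals in response to a cheap verifier, and a stopping rule decides what to release. The generator may exploit the verifier, so the rule has to be checked against an oracle. Hegazy, Jordan and Dieuleveut (2026) do this with labeled logs. They learn a score from some runs, calibrate a rule on others, and control the false discovery rate (FDR) under arbitrary dependence within a run.

Releasing nothing is also valid. The usefulness of a method therefore rests on the power it obtains from a given amount of oracle work. How many runs are needed? Which proposals should be labeled? Is it right to learn one score and then calibrate it?

We answer these questions with a coding theorem. A class of $e^d$ scores can hide $d$ nats about which member is good. As long as the learner cannot stop both validly and powerfully, each well-audited run reveals a definite amount of this information. The ratio of the two quantities is the sample complexity.

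**Contributions.** Theorem 1 gives a sharp threshold for the power of all valid procedures. It covers any bounded error and power criteria, any horizon, any adaptive labeling budget, and misspecified classes. The threshold is attained by calibrating a weighted vote of the class. Theorem 2 evaluates it for a single acceptance, and Proposition 3 shows that committing to one score loses an unbounded factor. Theorem 3 gives the non-asymptotic minimax regret for the local problem of learning an $e$-value.

**Outline.** Section 2 states the main theorem and Section 3 discusses earlier work. Sections 4 and 5 present the procedure and the lower bound. Section 6 treats a single acceptance and Section 7 treats $e$-values. Longer proofs are in Appendix A.

## 2 Setting and Overview

Logarithms are natural, $h$ is the binary entropy, $\|\cdot\|$ is the $\ell_1$ norm, and $x^t=(x_1,\dots,x_t)$.

**Runs and policies.** A *run* is a pair $(X,Y)$. Here $X_t$ is everything observed in round $t\le T$, including the proposal and the verifier's feedback, and $Y_t\in\{0,1\}$ is the hidden correctness label. A *loop* is an arbitrary law of $(X,Y)$.

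A *policy* chooses actions $a_t$ from a finite set, using $X^t$ and independent randomness. Actions do not alter the run. We fix a loss $\ell(a,y)\in[0,1]$, a gain $g(a,y)\in[0,1]$ and a level $\alpha\in(0,1)$. One action sequence, *abstention*, always has zero loss.

For example, $a_t$ may be the accepted set and $\ell$ the largest false discovery proportion up to the $\kappa$-th acceptance. This is the loss calibrated by Hegazy et al. (2026), and it bounds the FDR at all stopping times up to that acceptance. The gain may reward correct acceptances and early stopping.

**Scorers.** A *scorer* $f$ assigns scores $S_t=f_t(X^t)$ in a finite set $\mathcal S$, and we write $S=f(X)$. It may be a quantized likelihood-ratio model, a second verifier, or a complete stopping rule. The learner has a finite class $\mathcal F$ of scorers.

The quality of the class is described by a nonempty closed convex set $\mathcal M$ of laws of $(S,Y)$. A loop *keeps the promise* if the law of $(f^\star(X),Y)$ belongs to $\mathcal M$ for some $f^\star\in\mathcal F$. For instance, $\mathcal M$ may say that thresholding the score has loss at most $\alpha/2$ and gain at least $0.8$. Nothing else is assumed about the loop.

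**Procedures.** A *procedure* knows $\mathcal F$ and $\mathcal M$ and sees the unlabeled parts of $n$ i.i.d. runs. It adaptively queries at most $bn$ individual labels, where $0<b\le T$, and outputs a policy for an independent test run. It is *valid* if the test loss satisfies $\mathbb E\ell\le\alpha$ for every loop, whether or not the promise is kept. Its *power* is $\mathbb Eg$.

**Capacity.** A *disclosure* is a joint law $\nu$ of $(S,U,Y)$, with $U=(U_1,\dots,U_T)$ finite-valued and $\nu_{SY}\in\mathcal M$. Informally, $U_t$ is what a partly trained learner can extract in round $t$.

For a law $p$ of $(U,Y)$, let $\Phi(p)$ be the largest expected gain of a policy that sees only $U^t$ in round $t$ and has expected loss at most $\alpha$. Mixing with abstention shows that
$$|\Phi(p)-\Phi(p')|\le(1+1/\alpha)\|p-p'\|. \tag{1}$$

An *audit* sees all of $U$ and then queries labels of that run, adaptively and possibly at random. Its outcome $O$ is the set of queried rounds with their labels, and $|O|$ is the number of queries. Let $\nu(s\mid u,o)$ be the law of $S$ given that $U=u$ and $Y$ agrees with $o$. For every audit, this is also the law of $S$ given $(U,O)=(u,o)$. Define
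$$\nu(s\,\|\,u)=\prod_{t=1}^T\nu(s_t\mid s^{t-1},u^t),\qquad j(u,o)=\sum_s\nu(s\mid u,o)\log\frac{\nu(s\mid u,o)}{\nu(s\,\|\,u)},$$
with arbitrary conditional laws on null events. The chain rule gives
$$\mathbb E\,j(U,O)=\sum_{t=2}^T I(S^{t-1};U_t\mid U^{t-1})+I(S;O\mid U). \tag{2}$$
This is the directed information from the scores to later observations. The first term measures what the scores predict about the rest of the run, and costs no oracle calls. The second measures what they predict about the audited labels. Set
$$C_b(\nu)=\max_{\text{audits}:\ \mathbb E|O|\le b}\mathbb E\,j(U,O),\qquad C_b^\star(v)=\inf\{C_b(\nu):\ \Phi(\nu_{UY})<v\},$$
where $\inf\emptyset=\infty$.

**Theorem 1 (Capacity for valid stopping).** *Fix $T,\mathcal S,\mathcal M,\ell,g,\alpha,b$, a target power $v\in(0,1]$ and a rate $\rho>0$.*

*(a) If $\rho<C_b^\star(v)$, there is a sequence $\varepsilon_n\to0$ with the following property. For every $n$ and every class with $\log|\mathcal F|\le\rho n$, some valid procedure has power at least $v-\varepsilon_n$ on every loop that keeps the promise.*

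*(b) If $\rho>C_b^\star(v)$, there is $v'<v$ with the following property. For all large $n$, there is a class on a finite observation space, with $\log|\mathcal F|\le\rho n$, for which every valid procedure has power at most $v'$ on some loop that keeps the promise.*

The capacity is positive for every $v$ below $\min_{\mu\in\mathcal M}\Phi(\mu)$, the power guaranteed by the good scorer itself. Indeed, a policy that sees $U$ can simulate scores from $\nu(\cdot\,\|\,U)$. By Pinsker's inequality, their joint law with $Y$ is within $\sqrt{2C_T(\nu)}$ of $\nu_{SY}$. The claim follows from (1) and $C_b\ge(b/T)C_T$. Above that power, the choice $U=S$ gives capacity zero.

## 3 Related Work

**Valid stopping and risk control.** Hegazy et al. (2026) combine index-betting $e$-values, online multiple testing and non-monotone conformal risk control. They prove validity for the whole pipeline and analyze power for its local $e$-values. Cho and Sun (2026) control false releases by accumulating evidence sequentially. Dughmi, Haghifam and Kalayci (2026) study costly verification during the search itself.

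Learn-then-Test (Angelopoulos et al., 2025) and non-monotone risk control (Angelopoulos, 2026; Aldirawi, Li and Guo, 2026) select among $e^d$ rules with a slack of order $\sqrt{d/n}$, up to logarithms. The lower bound of Aldirawi et al. concerns one selection rule. Theorem 1 concerns all procedures, including those that combine rules or choose their labels.

**Expert advice and active learning.** Sharp results for prediction with many experts are due to Cesa-Bianchi et al. (1997) and Vovk (1998). They are the closest precedents for Theorem 1 in the case of one round, full labels and no constraint. Hanneke and Yang (2015) give minimax rates for active classification, up to logarithmic factors.

The logarithmic savings in Section 6 have precedents in prediction with abstention (Sayedi, Zadimoghaddam and Blum, 2010) and in membership-query learning (Hegedüs, 1995). We do not know an earlier exact characterization that includes adaptive labels, sequential decisions and a distribution-free constraint.

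**Sources of the proof ideas.** Max–min information designs originate with Chernoff (1959). Trading performance against information is the basis of Russo and Van Roy (2018), Lattimore and György (2021), and Foster et al. (2021). Responding to calibrated forecasts under a budget appears in Mannor, Tsitsiklis and Yu (2009). Directed information is due to Massey (1990). Our lower bound uses random causal codes (Tatikonda and Mitter, 2009) and soft covering (Wyner, 1975), with the doubly exponential concentration of Cuff (2016).

## 4 Calibrated Voting

This section constructs the procedure for Theorem 1(a). Fix $\varepsilon\in(0,v)$ and $\rho'$ with $\rho<\rho'<C_b^\star(v)$. Choose $\theta,\eta\in(0,1)$ such that
$$(1-\theta)\rho'>\rho+3\eta,\qquad(1-\theta)b<b-3\eta. \tag{3}$$

### 4.1 Votes and plans

By compactness, there is a finite set $\mathcal Q$ of strictly positive laws on $\mathcal S$ such that every law on $\mathcal S$ is pointwise at most $e^{\eta/T}$ times some member of $\mathcal Q$.

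Let $w$ be a probability vector on $\mathcal F$. In round $t$, and for each prefix $s^{t-1}$, consider the $w$-distribution of $f_t(X^t)$ among scorers whose earlier scores were $s^{t-1}$. Round it to a member $q_t(\cdot\mid s^{t-1})$ of $\mathcal Q$ as above, arbitrarily if the prefix has zero weight.

The *vote* $U_t$ is the table of these rounded distributions. It is computable from $X^t$, and its alphabet does not depend on $\mathcal F$ or $n$. Writing $q(s\,\|\,u)=\prod_tq_t(s_t\mid s^{t-1})$, we have
$$w\{f:f(X)=s\}\le e^\eta\,q(s\,\|\,U). \tag{4}$$

A *plan* is a finite mixture of pairs, each consisting of an audit and a strictly positive kernel $\phi(s\mid u,o)$. Under a disclosure $\nu$ on the vote alphabet, its *cost* is $\mathbb E|O|$ and its *growth* is
$$\Gamma(\nu)=\mathbb E\log\frac{\phi(S\mid U,O)}{q(S\,\|\,U)}.$$
Both are linear in $\nu$. The *idle* plan makes no queries and takes $\phi=q$.

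Let $\mathcal N$ be the compact convex set of disclosures on the vote alphabet. Let $\mathcal B=\{p:\Phi(p)\le v-\varepsilon\}$ be the set of laws of $(U,Y)$ under which the vote is not yet good enough. It is compact by (1).

**Lemma 1 (A weak vote permits fast learning).** *There are $r>0$ and a finite set of plans with the following property. For every law $\hat p$ within distance $r$ of $\mathcal B$, one of the plans has growth greater than $\rho+3\eta$ and cost less than $b-3\eta$ under every $\nu\in\mathcal N$ with $\|\nu_{UY}-\hat p\|\le r$.*

Assign such a plan to each $\hat p$ within distance $r$ of $\mathcal B$. Assign the idle plan to every other $\hat p$.

### 4.2 The procedure

The law of $(U,Y)$ changes whenever the weights do, so it cannot be estimated once in advance. We forecast it instead, using the following result.

**Calibration theorem** (Foster and Vohra, 1998; Mannor and Stoltz, 2010). *For a finite outcome set and $r'>0$, there is a randomized forecaster with finitely many possible forecasts such that*
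$$\mathbb E\sum_{\hat p}\Big\|\sum_{i\le N:\ \hat p_i=\hat p}(\delta_{z_i}-\hat p)\Big\|\le r'N+o(N).$$
*This holds uniformly over processes in which each outcome $z_i$ is conditionally independent of the forecast $\hat p_i$ given the past.*

Let $K\ge T$ also bound $\rho+3\eta+|\log(\phi/q)|$ over our finitely many plans, and take $r'=r\varepsilon\eta/K$.

**Algorithm 1 (Calibrated voting).** Reserve $m=\lceil\sqrt n\rceil$ runs and let $N=n-m$. Start from uniform weights $w_1$. For $i=1,\dots,N$:

1. Draw $\hat p_i$ afresh from the forecaster's current distribution.
2. Compute the vote $U_i$ from $w_i$ and the $i$-th run $X^{(i)}$. Draw an audit and a kernel $\phi_i$ from the plan assigned to $\hat p_i$, and obtain $O_i$.
3. Update
$$w_{i+1}(f)\propto w_i(f)\,\frac{\phi_i(f(X^{(i)})\mid U_i,O_i)}{q(f(X^{(i)})\,\|\,U_i)}.$$
4. With probability $\eta/T$, label the whole run and give the outcome $(U_i,Y^{(i)})$ to the forecaster. Otherwise the forecaster discards this step.

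Group the steps by their forecasts. For each nonempty group and each deterministic policy on votes, form a *candidate*: draw $i$ uniformly from the group and apply the policy to the votes computed with $w_i$.

Label the reserved runs and estimate the loss and gain of every candidate. With $\gamma=m^{-1/3}$, output the mixture of candidates with the largest estimated gain among those with estimated loss at most $\alpha-2\gamma$. Abstain instead if the query budget would be exceeded, or if $n$ is below a constant $n_0$ depending only on the fixed parameters.

**Proposition 1 (Validity and power).** *Algorithm 1 is valid for every $n$. Its power is at least $v-2\varepsilon-o(1)$, uniformly over classes with $\log|\mathcal F|\le\rho n$ and loops that keep the promise.*

Letting $\varepsilon$ decrease slowly with $n$ proves Theorem 1(a).

## 5 A Matching Lower Bound

Fix a disclosure $\nu$. We build a class in which the good scorer stays hidden, so that the logs teach nothing beyond $U$.

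A *script* is a map $c:u\mapsto s$ in which $s_t$ depends only on $u^t$. Draw a random script by sampling $s_t\sim\nu(\cdot\mid s^{t-1},u^t)$ recursively for every $u^t$. Then $c(u)$ has law $\nu(\cdot\,\|\,u)$ for each $u$.

Let $M=\lfloor e^{\rho n}\rfloor$. Every run carries its own independent scripts $c_1,\dots,c_M$. The observations are $X_1=(c_1,\dots,c_M,U_1)$ and $X_t=U_t$ for $t\ge2$. Scorer $k$ outputs $c_k(U)$.

In the loop $D_k$, we put $S=c_k(U)$ and sample successively
$$U_t\sim\nu(\cdot\mid U^{t-1},S^{t-1}),\qquad Y\sim\nu(\cdot\mid U,S).$$
By the chain rule $(S,U,Y)\sim\nu$, so $D_k$ keeps the promise. In the reference loop $D_0$, the pair $(U,Y)$ has law $\nu_{UY}$ and is independent of the scripts.

**Proposition 2 (Hidden scorer).** *If $C_b(\nu)<\rho$, the power of a valid procedure, averaged over $D_1,\dots,D_M$, is at most $\Phi(\nu_{UY})+o(1)$. The remainder is uniform over procedures.*

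If $\rho>C_b^\star(v)$, some $\nu$ has both $C_b(\nu)<\rho$ and $\Phi(\nu_{UY})<v$. This proves Theorem 1(b).

## 6 End-to-End Cost of a Single Acceptance

Suppose a policy may accept at most one proposal, in the round when it appears. The loss indicates a wrong acceptance and the gain a correct one. Let $\mathcal M$ consist of the laws with $S=Y$ and $Y\ne0$. Thus some scorer matches the oracle, and every run contains a correct proposal.

**Theorem 2 (Runs and oracle calls).** *Fix $v\in(0,1)$ and put $e_0=\alpha/(v+\alpha)$ and $c=(1-v-\alpha)/2$. For all $\alpha$ below a constant depending only on $v$, and all $T\ge2$,*
$$C_T^\star(v)=h(e_0).$$
*Moreover, for $b\le c$,*
$$\min\{h(e_0),\,h(c/T)\}\ \le\ \frac{C_b^\star(v)}b\ \le\ \min\Big\{h(e_0),\,\frac{2(1+\log T)}T\Big\},$$
*and the upper bound holds for every $b$.*

Call a procedure a *selection procedure* if it picks one scorer from the logs, possibly at random, and its policy sees only that scorer's outputs. The subsequent calibration may be arbitrary.

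**Proposition 3 (The price of selection).** *Let $\alpha<v$ and $\rho>\log(1+\alpha/v)$. Then the conclusion of Theorem 1(b) holds for valid selection procedures, even with fully labeled logs.*

*Proof.* Choose $x\in(e_0,1/2)$ with $\rho>-\log(1-x)$. Let exactly one of the first two proposals be correct, uniformly at random, and let all later proposals be wrong.

The first observation lists one predicted label vector for each of $\lfloor e^{\rho n}\rfloor$ scorers. One scorer, chosen uniformly and fixed across runs, is always right. In each run, every other scorer independently swaps the first two labels with probability $x$.

Given the logs, the good scorer is uniform among those that made no error. Their number tends to infinity in probability, because $e^{\rho n}(1-x)^n\to\infty$. So the good scorer is selected with probability $o(1)$. With any other scorer, an acceptance is wrong with conditional probability at least $x$. Validity therefore limits the average power to $\alpha(1-x)/x+o(1)$, and $\alpha(1-x)/x<v$. ∎

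The table gives the resulting worst-case costs per nat of $d=\log|\mathcal F|$, for fixed $v$ and small $\alpha$.

| Method | Runs | Oracle calls |
|---|---|---|
| Selection, full labels | at least $v/\alpha$ | at least $Tv/\alpha$ |
| Optimal, full labels | $1/h(e_0)\sim\dfrac{v}{\alpha\log(1/\alpha)}$ | $T/h(e_0)$ |
| Optimal, $b=c$ | same order as the calls | $\Theta\Big(\dfrac T{\log T}+\dfrac1{\alpha\log(1/\alpha)}\Big)$ |

No other fixed $b$ improves the order of the last entry. With adaptive labeling, the costs of the horizon and of the error level add rather than multiply.

## 7 Learned Distribution-Free $e$-Values

Theorem 1 concerns bounded criteria and large classes. The local testing problem of Hegazy et al. (2026) uses the unbounded criterion of log-growth. For it we obtain the minimax rate for small classes as well.

We observe $n$ samples from a null law $P$, $k$ samples from an alternative $Q$, and a test point $W$, all independent. A nonnegative statistic $E$ is a *distribution-free $e$-value* if $\mathbb EE\le1$ whenever $W\sim P$, for all $P$ and $Q$. Its *regret* is $\mathrm{KL}(Q\|P)-\mathbb E_{W\sim Q}\log E$.

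Given a score $L\ge0$ and null samples $W_1,\dots,W_r$, the index-betting $e$-value (Koning, 2023) is
$$E^L=\frac{(r+1)L(W)}{L(W)+\sum_{i\le r}L(W_i)},$$
with $0/0=1$. Hegazy et al. (2026, Proposition 1 and Theorem 2) show that it is valid. They also show that if $L=dQ/dP$ and $\mathbb E_PL^{1+\delta}\le B$ for some $\delta\in(0,1]$, then its regret is at most $C_\delta B(r+1)^{-\delta}$, for a constant $C_\delta$.

Suppose now that $dQ/dP$ satisfies this moment bound but is known only to lie in a class $\mathcal L$. Let $\mathrm{Reg}(n,k,d)$ be the minimax regret over all distribution-free $e$-values, for the worst class with $\log|\mathcal L|\le d$.

**Theorem 3 (Minimax regret).** *For $\delta\in(0,1]$, $B>1$ and $1\le d\le\min(n,k)$,*
$$\mathrm{Reg}(n,k,d)\asymp\Big(\frac dn\Big)^{\delta/(1+\delta)}+\frac dk,$$
*with constants depending only on $\delta$ and $B$.*

Estimation therefore dominates the betting cost $n^{-\delta}$, even with two candidates and unlimited alternative samples. Under a second moment, the rate is $n^{-1/2}$ rather than $n^{-1}$. The upper bound applies the progressive mixture rule (Yang and Barron, 1999) to index bets, and the lower bound uses Assouad's method.

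## 8 Conclusions

A directed information in a single run determines the worst-case number of runs and oracle calls needed for valid stopping. The optimal procedure calibrates a vote among scorers and spends its labels where they best separate the good scorer from that vote.

The result has three limitations. Validity holds in finite samples, but the power statement of Theorem 1 is asymptotic, and its remainder depends on $T$ and $|\mathcal S|$. The lower bound is for the worst class of a given size, so structured classes may be easier. Finally, Algorithm 1 enumerates the class. Attaining the capacity efficiently for parametric scorers remains open.

## A Deferred Proofs

### A.1 Lemma 1

Fix $p\in\mathcal B$ and let $\mathcal N_p=\{\nu\in\mathcal N:\nu_{UY}=p\}$, a compact convex set. Every $\nu\in\mathcal N_p$ has $\Phi(\nu_{UY})<v$, hence $C_b(\nu)>\rho'$. For an audit attaining $C_b(\nu)$,
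$$\mathbb E\log\frac{\nu(S\mid U,O)}{q(S\,\|\,U)}=C_b(\nu)+\mathbb E\log\frac{\nu(S\,\|\,U)}{q(S\,\|\,U)}>\rho',$$
because the last expectation is a sum of conditional KL divergences. Mixing $\nu(\cdot\mid u,o)$ with a little uniform mass gives a strictly positive $\phi$ whose growth at $\nu$ still exceeds $\rho'$. The cost of an audit depends only on $p$, so this pair has cost at most $b$ throughout $\mathcal N_p$.

By compactness, there are finitely many such pairs whose maximal growth exceeds $\rho'$ everywhere on $\mathcal N_p$. Growth is bilinear in $\nu$ and the mixing weights. The minimax theorem therefore gives one mixture with growth greater than $\rho'$ and cost at most $b$ on all of $\mathcal N_p$.

Replace this mixture by the idle plan with probability $\theta$. By (3), both inequalities of the lemma now hold on $\mathcal N_p$. If $\mathcal N_p$ is empty, use the idle plan.

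The set of $\nu\in\mathcal N$ violating either inequality is compact and disjoint from $\mathcal N_p$. Its $(U,Y)$-marginals are therefore at distance more than $3r_p$ from $p$, for some $r_p>0$. Cover $\mathcal B$ by finitely many balls with centers $p$ and radii $r_p$, and let $r$ be the smallest radius. If $\mathcal B$ is empty, any $r$ will do.

If $\hat p$ is within $r$ of $\mathcal B$, it is within $2r_p$ of one of these centers. Every $\nu$ with $\|\nu_{UY}-\hat p\|\le r$ then has $\|\nu_{UY}-p\|\le3r_p$, so the plan of that center works. ∎

### A.2 Proposition 1

**Validity.** Condition on the first $N$ steps. The candidates are then fixed, and their number is bounded independently of $n$ and $\mathcal F$. Choose $n_0$ so that, for $n\ge n_0$, we have $3\gamma<\alpha$ and Hoeffding's inequality makes all estimates accurate to $\gamma$ with probability at least $1-\gamma$.

On that event, the output has expected loss at most $\alpha-\gamma$. Since $\ell\le1$, its overall expected loss is at most $\alpha$. Switching to abstention cannot increase the loss. This argument does not use the promise.

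**Accuracy of the forecasts.** Now suppose $f^\star$ keeps the promise. We analyze the algorithm without its budget cutoff and check below that the cutoff rarely binds.

Let $\nu_i$ be the conditional law of $(f^\star(X^{(i)}),U_i,Y^{(i)})$ given the previous steps. Conditioning also on $\hat p_i$ does not change it. For a nonempty group $G$ with forecast $\hat p_G$, let $\nu_G\in\mathcal N$ be the average of $\nu_i$ over $i\in G$, and let $p_G$ be its $(U,Y)$-marginal. Then $p_G$ is exactly the law of the vote and the labels on a fresh run when the weights are drawn uniformly from $G$.

Let $\xi_i$ be the indicator of full labeling in step 4, and put $z_i=(U_i,Y^{(i)})$. The calibration theorem applies to the steps with $\xi_i=1$, whose expected number is $\eta N/T$. For each forecast $\hat p$, the sum
$$\sum_{i\le N}\mathbf 1\{\hat p_i=\hat p\}\Big[\frac{T\xi_i}\eta(\delta_{z_i}-\hat p)-\big((\nu_i)_{UY}-\hat p\big)\Big]$$
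is a martingale with bounded increments. Consequently,
$$\mathbb E\sum_G|G|\,\|p_G-\hat p_G\|\le r'N+o(N).$$

Call $G$ *accurate* if $\|p_G-\hat p_G\|\le r$, and let $N'$ count the steps in the other groups. Then $\mathbb EN'\le(r'/r)N+o(N)$. By Markov's inequality, with probability at least $1-\varepsilon-o(1)$,
$$KN'\le\eta N. \tag{5}$$

**Budget.** Costs are linear in $\nu_i$, so within a group they sum to $|G|$ times the cost under $\nu_G$. Accurate groups have cost less than $b-3\eta$ per step, by Lemma 1 or because their plan is idle. Under (5), the other groups contribute at most $\eta N$.

Full labeling contributes $\eta N$ in expectation, and the reserved runs contribute $Tm=o(n)$. By Azuma's inequality, the total under (5) is at most $(b-\eta)n+o_P(n)$. Hence the probability that (5) holds and the cutoff binds is $o(1)$.

**A good group exists.** By (4), the normalizing constant in step 3 is at most $e^\eta$. Since $w_1(f^\star)\ge e^{-\rho n}$ and $w_{N+1}(f^\star)\le1$,
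$$\sum_{i\le N}\log\frac{\phi_i(f^\star(X^{(i)})\mid U_i,O_i)}{q(f^\star(X^{(i)})\,\|\,U_i)}\le\rho n+\eta N. \tag{6}$$
By linearity and Azuma's inequality, the left side equals $\sum_G|G|\,\Gamma_G(\nu_G)+o_P(n)$, where $\Gamma_G$ is the growth of the plan used in $G$.

Suppose (5) holds and every accurate group has its forecast within $r$ of $\mathcal B$. Lemma 1 then gives
$$\sum_G|G|\,\Gamma_G(\nu_G)\ge(\rho+3\eta)N-KN'\ge(\rho+2\eta)N.$$
This contradicts (6), outside an event of probability $o(1)$.

Thus, with probability at least $1-\varepsilon-o(1)$, the budget is respected and some accurate group has its forecast farther than $r$ from $\mathcal B$. For this group $p_G\notin\mathcal B$, so $\Phi(p_G)>v-\varepsilon$.

**Power.** The optimal policy for $p_G$ is a mixture of candidates. Use it with probability $1-3\gamma/\alpha$ and abstain otherwise. When the estimates are accurate, this mixture is feasible in the final optimization. The output then has gain at least $v-\varepsilon-3\gamma/\alpha-2\gamma$.

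Taking expectations proves the claim. All the concentration bounds depend only on the fixed parameters, so the remainder is uniform. ∎

### A.3 Proposition 2

Write $C=C_b(\nu)$ and $p=\nu_{UY}$, and fix $\eta\in(0,1)$ with $C+3\eta<\rho$.

A *transcript* is a sequence $z=(u_i,o_i)_{i\le n+1}$ in which each pair has positive probability under $p$. For $i\le n$, $o_i$ records the labels queried in logged run $i$. The last pair records the test run with all its labels. Call $z$ *light* if
$$\sum_{i\le n+1}j(u_i,o_i)\le(C+\eta)n.$$

**Step 1: under $D_0$, the transcript is light with probability $1-o(1)$.** Audits are mixtures of finitely many deterministic audits. Linear programming duality gives a price $\lambda\ge0$ such that
$$C=\lambda b+\max_{\text{audits}}\mathbb E\big[j(U,O)-\lambda|O|\big].$$
Let $J(u,o)$ be the maximum, over ways of continuing an audit from $(u,o)$, of the expected final value of $j$ minus $\lambda$ times the expected number of further queries. Then $J$ is bounded, $J\ge j$, and $\mathbb EJ(U,\emptyset)=C-\lambda b$. One more query raises $J$ by at most $\lambda$ in conditional expectation.

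Under $D_0$, the pairs $(U,Y)$ are independent across runs and independent of the scripts. Hence, as the procedure makes its queries,
$$\sum_{i\le n}J(U_i,O_i)-\lambda\sum_{i\le n}|O_i|$$
is a supermartingale with bounded increments and at most $Tn$ steps. Its initial value is $n(C-\lambda b)+O_P(\sqrt n)$. At most $bn$ queries are made, so Azuma's inequality gives
$$\sum_{i\le n}j(U_i,O_i)\le nC+O_P(\sqrt n).$$
The test run adds a bounded amount.

**Step 2: light transcripts hide the scorer.** Fix all scripts and the procedure's random seed. A transcript that the procedure can produce then occurs exactly when the runs agree with it.

Under $D_k$, run $i$ agrees with $(u_i,o_i)$ with probability $\nu(s_i,u_i,o_i)/\nu(s_i\,\|\,u_i)$, where $s_i$ is the value at $u_i$ of that run's $k$-th script. Under $D_0$, the probability is $p(u_i,o_i)$. The likelihood ratio of the transcript is therefore
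$$L_k(z)=\prod_{i\le n+1}\frac{\nu(s_i\mid u_i,o_i)}{\nu(s_i\,\|\,u_i)}.$$

Now fix a light $z$ and let the scripts be random. The variables $L_k(z)$ are i.i.d. over $k$. Put $H=e^{(C+2\eta)n}$.

By a change of measure, $\mathbb E[L_k\mathbf 1\{L_k\le H\}]$ is the probability that $\log L_k\le(C+2\eta)n$ when the $s_i$ are drawn independently from $\nu(\cdot\mid u_i,o_i)$. Under that law, $\log L_k$ is a sum of independent, uniformly bounded terms with means $j(u_i,o_i)$. Hoeffding's inequality makes this probability at least $1-\eta/2$ for large $n$, uniformly over light $z$.

The truncated variables are nonnegative and have second moment at most $H$. The Chernoff bound for the lower tail gives
$$\Pr\Big(\frac1M\sum_kL_k(z)<1-\eta\Big)\le\exp\Big(-\frac{M\eta^2}{8H}\Big)\le\exp\big(-\eta^2e^{\eta n}/8\big).$$
There are only $e^{O(n)}$ transcripts. With probability $1-o(1)$ over the scripts, we therefore have $M^{-1}\sum_kL_k(z)\ge1-\eta$ for all light $z$ simultaneously. In particular, the bound holds for queries chosen with knowledge of the scripts.

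**Step 3: comparison of powers.** The scripts and the seed have the same law under all the loops. By Steps 1 and 2, the joint law of scripts, seed and transcript under $D_0$ is within total variation $\eta+o(1)$ of its average under $D_1,\dots,D_M$. The test gain is a function of these variables.

Under $D_0$, the logs and all scripts are independent of the test pair $(U,Y)$. The procedure is thus a randomized policy on $U$. Validity on $D_0$ bounds its power there by $\Phi(p)$. Since $\eta$ can be arbitrarily small, the claim follows. ∎

### A.4 Theorem 2

Assume throughout that $\alpha<\min\{v,(1-v)/2\}$.

**Upper bounds.** Let $U$ be constant. Let only round 1 be correct with probability $1-x$, and only round 2 otherwise, where $e_0<x<1/2$. Every acceptance is wrong with probability at least $x$, so $\Phi\le\alpha(1-x)/x<v$. Also $C_b=\min(b,1)\,h(x)$. Letting $x\downarrow e_0$ gives $C_b^\star(v)\le\min(b,1)\,h(e_0)$.

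Next let $U$ be constant and let exactly one uniformly random round be correct. Then $\Phi\le\alpha<v$. Consider a deterministic audit that tries $k$ rounds unless it finds the correct one earlier. It gains at most $(k/T)(1+\log T)$ nats and makes at least $k/2$ queries in expectation. Averaging over deterministic audits gives $C_b\le2b(1+\log T)/T$.

**Lower bound for $b=T$.** Let $\Phi(\nu_{UY})<v$. Since $S=Y$, the complete audit yields $\mathbb E[-\log\nu(Y\,\|\,U)]$.

Let $A$ be the first correct round. Let $w_t$ be the probability under $\nu(\cdot\,\|\,U)$ that the first score equal to one occurs in round $t$. Then $w_t$ is a function of $U^t$, $\sum_tw_t\le1$, and $C_T(\nu)\ge\mathbb E[-\log w_A]$.

At most one round $\sigma$ has $w_\sigma>1/2$, and $\sigma$ is a stopping time. Put
$$Z=\min\{1/2,\ \Pr(A\ne\sigma\mid U^\sigma)\},$$
with $Z=1/2$ if there is no such round. In the latter case $-\log w_A\ge\log2$. Otherwise $w_A\le1-w_\sigma$ when $A\ne\sigma$, so
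$$\mathbb E[-\log w_A\mid U^\sigma]\ge(1-Z)\log\frac1{w_\sigma}+Z\log\frac1{1-w_\sigma}\ge h(Z).$$
Hence $C_T(\nu)\ge\mathbb Eh(Z)$.

Let $x$ be the $(v+\alpha)$-quantile of $Z$, and suppose first that $x<1/2$. Accept in round $\sigma$ when $Z$ lies in its lowest $v+\alpha$ of probability mass, randomizing ties. We must have $\mathbb E[Z;\text{accept}]>\alpha$, since otherwise this policy has loss at most $\alpha$ and gain at least $v$. In particular $x>e_0$. Concavity gives $h(Z)\ge Zh(x)/x$ for $Z\le x$, and therefore
$$\mathbb Eh(Z)\ge\psi(x):=\Big(\frac\alpha x+1-v-\alpha\Big)h(x).$$
Here $\psi(e_0)=h(e_0)$, and for $e_0\le x\le1/2$,
$$\psi'(x)=\frac{\alpha\log(1-x)}{x^2}+(1-v-\alpha)\log\frac{1-x}x\ge-2+\frac{1-v}2\log\frac{1-x}x.$$
The right side is positive below a constant $x_0(v)\in(0,1/2)$. So $\mathbb Eh(Z)\ge h(e_0)$ when $x\le x_0$.

When $x>x_0$, including the case $x=1/2$, we have $\mathbb Eh(Z)\ge\frac{1-v}2h(x_0)$. This exceeds $h(e_0)$ once $\alpha$ is small in terms of $v$.

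**Lower bound for $b\le c$.** Again let $\Phi(\nu_{UY})<v$, and put $m_t=\Pr(Y_t=1\mid U^t)$.

The event that some $m_t\ge1-e_0$ has probability less than $v+\alpha$. Otherwise, accepting at the first such round, thinned to total probability $v+\alpha$, would have loss at most $\alpha$ and gain at least $v$. Since every run has a correct proposal,
$$\Pr(m_t<c/T\text{ for all }t)\le\sum_t\Pr(Y_t=1,\ m_t<c/T)\le c.$$
Let $\sigma$ now be the first round with $c/T\le m_\sigma<1-e_0$. The two bounds give $\Pr(\sigma<\infty)\ge c\ge b$.

Define $H_t=\mathbb E\big[h\big(\Pr(Y_\sigma=1\mid U^{t\vee\sigma})\big);\ \sigma<\infty\big]$. On $\{\sigma<t\}$, the label $Y_\sigma$ is a function of $(S^{t-1},U^{t-1})$. Data processing gives
$$H_{t-1}-H_t\le I(S^{t-1};U_t\mid U^{t-1}).$$
When $\sigma<\infty$, query $Y_\sigma$ with probability $\theta=b/\Pr(\sigma<\infty)$. This audit has cost $b$ and $I(S;O\mid U)=\theta H_T$. By (2),
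$$C_b(\nu)\ge H_1-H_T+\theta H_T\ge\theta H_1\ge b\min\{h(c/T),h(e_0)\}.\qquad∎$$

### A.5 Theorem 3

**Upper bound.** For $m\le\min(n,k)$, form $m$ disjoint blocks of $\lfloor n/m\rfloor$ null samples. Let $E_i^L$ be the index-betting $e$-value of the $i$-th alternative sample against block $i$.

Draw $I$ uniformly from $\{1,\dots,m\}$. Give $L\in\mathcal L$ weight proportional to $\prod_{i<I}E_i^L$, with uniform weights if all products vanish. Let $E$ be the weighted average of the index-betting $e$-values of $W$ against block $I$. Given $I$, the weights are independent of $W$ and of that block, so $E$ is valid.

Under the alternative, replacing $W$ by the $I$-th alternative sample does not change the law of $E$. The sum over $I$ then telescopes. With $L^\star=dQ/dP$,
$$m\,\mathbb E\log E=\mathbb E\log\Big(\frac1{|\mathcal L|}\sum_L\prod_{i\le m}E_i^L\Big)\ge m\,\mathbb E\log E_1^{L^\star}-d.$$
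The regret is thus at most $C_\delta B(m/n)^\delta+d/m$. Take $m=\min\{k,\lceil d^{1/(1+\delta)}n^{\delta/(1+\delta)}\rceil\}$.

**Lower bound.** Let $D=\lfloor d/\log2\rfloor$. The sample space consists of $D$ pairs of points and one further point that carries the remaining mass. A vector $\omega\in\{1,2\}^D$ selects one point in each pair. We use two families, each with $2^D\le e^d$ likelihood ratios. Below, $c_0>0$ is a sufficiently small constant depending on $\delta$ and $B$.

In the first family, $Q$ gives mass $q$ to every paired point. The null $P_\omega$ gives mass $4p$ to each selected point and $p$ to its partner, where
$$p=\frac{c_0}n,\qquad q^{1+\delta}=\frac{(B-1)p^\delta}{2D}.$$
Since $Dp\le2c_0$, we have $2Dq\le1/2$ and $q\ge5p/2$. The likelihood ratio at the remaining point is then at most one, so
$$\mathbb E_PL^{1+\delta}=\mathbb E_QL^\delta\le1+2Dq(q/p)^\delta=B.$$
In this family $Dq\asymp(d/n)^{\delta/(1+\delta)}$.

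In the second family, $q=c_0/k$. The alternative $Q_\omega$ gives mass $4q$ to each selected point and $q$ to its partner, while $P$ gives $5q/2$ to both. Then $\mathbb E_QL^\delta\le1+3Dq\le B$, and $Dq\asymp d/k$.

Let $E(x)$ be the value of a distribution-free $e$-value when $W=x$. Validity says that $\sum_xQ(x)\,\mathbb E[E(x)/L(x)]\le1$. With $\chi(t)=t-1-\log t\ge0$, the regret is therefore at least
$$\sum_xQ(x)\,\mathbb E\,\chi\big(E(x)/L(x)\big). \tag{7}$$

Fix a pair. In either family, the training samples miss it with probability at least $1/2$. On that event, their law does not depend on which of its points is selected.

Changing the selection changes $L$ at each of its points by a factor of four, and $\chi(t)+\chi(4t)\ge\chi(1/2)$ for every $t\ge0$. Averaged over uniform $\omega$, the pair thus contributes at least $q\,\chi(1/2)/4$ to (7). Summing over the $D$ pairs and taking the worse of the two families proves the lower bound. ∎
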